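# The Sharp Asymptotic Gain of Randomized Detector Tuning Against Stealthy Sensor Attacks

Claude

*Autonomous unpublished manuscript*

**Abstract.** Random switching of an alarm threshold has been proposed as a defense against stealthy sensor attacks. We determine how much it can achieve in a linear Gaussian control loop. Attacks have a finite horizon, impact is the expected undetected state deviation, and the operator may use any stationary threshold process independent of the data. For convex detectors that start the attack at rest and satisfy a regularity condition, we compare tunings of equal impact as the static mean time between false alarms $\tau$ grows. Thresholds known to the adversary multiply $\tau$ by at most $1+o(1)$. The best secret threshold held fixed during the attack multiplies it by an explicit factor $\kappa$ of order $\log\tau$. The best secret process multiplies it by $(1+o(1))\kappa N_{\rm eff}$, where $N_{\rm eff}$ is an explicit effective attack length, and independent draws from an explicit law attain this. The result covers the $\chi^2$ detector, and the CUSUM detector with bias proportional to the static threshold (outside a countable set of ratios). For the $\chi^2$ detector we also give non-asymptotic bounds that are uniform over plants and horizons.

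**Index Terms.** Networked control systems, stealthy attacks, moving target defense, detector tuning.

## I. Introduction

An anomaly detector limits what an adversary can do to a control system unnoticed, at the price of false alarms. Urbina et al. [2] proposed to judge a detector by the curve of stealthy attack impact against the mean time between false alarms $\tau$. Static thresholds have been studied from this viewpoint in [3], [4].

Two lines of work ask whether random thresholds can beat the static curve. Anand, Hassan and Sandberg [1] let the adversary know the thresholds. They argue that switching helps when the curve is concave, and they give conditions for concavity. Umsonst et al. [5] draw a secret threshold from a finite set and compute equilibria by linear programming. They assume that the threshold stays constant during the attack; switches during the attack are mentioned but not analyzed. Neither work determines the best threshold process or the size of its gain.

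### A. Motivation

Suppose that at each step the operator uses the threshold for $\tau_1$ with probability $p$, and that for $\tau_2$ otherwise. In [1] this mixture is assigned the mean time $p\tau_1+(1-p)\tau_2$. However, it raises false alarms at the rate $p/\tau_1+(1-p)/\tau_2$, so the mean time between them is the *harmonic* mean. Concavity in $\tau$ therefore does not decide whether randomization is useful.

Secrecy gives a different reason to randomize. An adversary who does not know the next threshold takes a risk at every step of an attack. These risks accumulate, whereas the false alarm rate depends only on the law of a single threshold. We quantify this effect, with impact measured by the expected undetected state deviation. Our contributions are as follows.

1. For the $\chi^2$ detector, we give a necessary and sufficient condition for public switching to help. With one sensor it never does (Theorem 1).
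2. For the $\chi^2$ detector with $m$ sensors and static threshold $\alpha$, we construct a secret tuning whose mean time between false alarms is optimal within a factor $1+2\sqrt{m/\alpha}$, for every plant and horizon (Theorem 2).
3. For regular convex detectors, we find the exact asymptotic gains of public, held and freely switching secret thresholds (Theorem 3). This is the main result. It applies to CUSUM with proportional bias, with or without restarts (Proposition 1).
4. We find the exact asymptotic trade-off over all causal randomized detectors, when a single state has the largest energy gain (Theorem 4).

Some ingredients have precedents. In one-shot classification games the defender randomizes a threshold [6], [7], and the adversary imitates the tail of the nominal law [7]. Our converse divides that tail among the steps of the attack. Piecewise linear dual certificates and averaged quantiles are familiar from risk aggregation [8], [9]. The convexity argument behind Theorem 1 is of the kind used for time sharing in [10].

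Section II formulates the problem, Section III states and discusses the results, and Section IV concludes. Proofs are in the appendix.

*Notation:* $|\cdot|$ is the Euclidean or $\ell^2$ norm, $x_+=\max(x,0)$, and $\mathbf 1$ is the all-ones vector. Vector inequalities are componentwise. The standard normal tail is $\bar\Phi$, and $f\sim g$ means $f/g\to1$.

## II. Problem formulation

### A. System description

We use the closed loop of [1], with a steady-state Kalman filter:

$$
\begin{aligned}
x[k+1]&=Ax[k]-BK\hat x[k]+\omega[k], & y[k]&=Cx[k]+\nu[k],\\
\hat x[k+1]&=(A-BK)\hat x[k]+L\Sigma_r^{1/2}\xi[k], & \xi[k]&=\Sigma_r^{-1/2}(\tilde y[k]-C\hat x[k]).
\end{aligned}
$$

Here $x\in\mathbb R^n$, the noises are white and Gaussian, $\tilde y\in\mathbb R^m$ is the received measurement, and $\Sigma_r\succ0$ is the residual covariance. Without attack, the $\xi[k]$, $k\in\mathbb Z$, are i.i.d. $\mathcal N(0,I_m)$.

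A *convex detector* is a function of a sequence $\mathbf x=(x_0,x_1,\dots)$ in $\mathbb R^m$ of the form

$$
\varphi(\mathbf x)=\sup_{j\in\mathbb N}\big(|\langle f_j,\mathbf x\rangle|-b_j\big)_+,\qquad 0\ne f_j\in\ell^2,\quad b_j\ge0 .
$$

At scale $s>0$ and with threshold $\beta[k]$, it raises an alarm when

$$
Z_s[k]:=\varphi(\xi[k]/s,\ \xi[k-1]/s,\dots)>\beta[k].
$$

*a) Stateless detector:* The choice $\varphi(\mathbf x)=|x_0|$ is the $\chi^2$ detector with static threshold $\alpha=s^2$.

*b) Stateful detector:* For $\delta>0$, let

$$
\varphi(\mathbf x)=\sup_{\ell\ge1}\big(\|x_0+\dots+x_{\ell-1}\|_\infty-\delta\ell\big)_+. \tag{1}
$$

This runs a two-sided CUSUM on each component of $\xi$, with static threshold $\alpha=s$ and bias $b=\delta\alpha$, a parametrization used in [1]. Only the threshold is randomized.

A *tuning* is a stationary process $\beta[k]\in[0,\infty)$ independent of $\xi$. It is *held* if $\beta[k]=\beta[0]$ for all $k$, which models slow switching. With $Q_s(t)=\mathbb P(Z_s[0]>t)$, its false alarm rate is

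$$
\lambda=\mathbb E\,Q_s(\beta[0]),
$$

and its mean time between false alarms is $1/\lambda$. The static tuning $\beta\equiv1$ has mean time $\tau_s=1/Q_s(1)$.

### B. Adversarial description

*a) Resources:* The adversary knows the system and the law of the tuning. It overwrites the measurements so that $\xi[k]=a[k]$ for $k=0,\dots,N-1$. This displaces $x[N]$ by $H\mathbf a$, where the $k$th block of $H$ is

$$
\big((A-BK)^{N-1-k}-A^{N-1-k}\big)L\Sigma_r^{1/2}.
$$

We assume $H\neq0$ and make no use of its structure. Its $i$th row is $h_i^T$, with blocks $h_{ik}\in\mathbb R^m$.

*b) Constraints:* As in [1], the detector is at rest when the attack starts. For $t\in[0,\infty)^N$, define

$$
J_i(t)=\sup\{h_i^T\mathbf a:\ \varphi(a[k],\dots,a[0],0,\dots)\le t_k\ \text{ for all }k\},\qquad J=\max_iJ_i .
$$

Each $J_i$ is nonnegative, nondecreasing and concave. The supremum of $\|H\mathbf a\|_\infty$ over attacks that are stealthy for the thresholds $t$ is $sJ(t)$.

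*c) Objectives:* Write $\boldsymbol\beta=(\beta[0],\dots,\beta[N-1])$. The impacts under public and secret thresholds are

$$
\mathbb I_{\rm pub}=s\,\mathbb E J(\boldsymbol\beta),\qquad
\mathbb I_{\rm sec}=\sup_{\mathbf a}\|H\mathbf a\|_\infty\,\mathbb P(\text{no alarm})=s\sup_tJ(t)\,\mathbb P(\boldsymbol\beta\ge t).
$$

The first averages the impact as in [1], and the second is the payoff of [5]. Both equal $sJ(\mathbf 1)$ for the static tuning.

**Problem 1.** Determine the supremum of $1/\lambda$ over tunings with impact at most $sJ(\mathbf 1)$. We denote it by $T_{\rm pub}$ for public tunings, $T_{\rm hold}$ for secret held tunings, and $T_{\rm sec}$ for all secret tunings. ◁

## III. Results and Discussion

The optimal threshold laws come from one construction. Its data are finitely many nonzero vectors $w_i\in[0,\infty)^N$, a nonincreasing function $q$ on $(0,\infty)$, and $\zeta\in\{0,1\}$. Put

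$$
\bar w=\max_{i,k}w_{ik},\qquad n_i(c)=\#\{k:w_{ik}>c\},\qquad M_\mu(c)=\sum_i\mu_in_i(c).
$$

Consider the concave program, with one variable for each $w_i$,

$$
\Lambda=\max_{\mu\ge0}\ \Big\{\int_0^{\bar w}\!\!\int_0^{M_\mu(c)}q(v)\,dv\,dc-\zeta\sum_i\mu_i\Big\}. \tag{2}
$$

For a maximizer $\mu$, define

$$
\psi(c)=q(M_\mu(c)),\qquad g(x)=\int_0^{\bar w}(x-\psi(c))_+\,dc. \tag{3}
$$

The function $g$ is convex and piecewise linear. It will be the cumulative hazard of the threshold. Let $R=|\xi[0]|$ have distribution function $F$. We use two cases:

- **Case A:** $q(v)=F^{-1}(1-v)$ for $v<1$, $q(v)=0$ for $v\ge1$, and $\zeta=1$.
- **Case B:** $q(v)=-\log v$ and $\zeta=0$.

### A. $\chi^2$ detector

#### 1) Main results

Here $J_i(t)=\sum_k|h_{ik}|t_k$. The static impact is $I=\sqrt\alpha\,J(\mathbf 1)$, and we write $\tau=\tau_s$.

**Theorem 1 (Public thresholds).** For every $H\ne0$ and $\alpha>0$, we have $T_{\rm pub}=\tau$ if and only if

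$$
F(\sqrt\alpha)\ge\sqrt\alpha\,F'(\sqrt\alpha).
$$

This condition is equivalent to $\tau\ge\tau_m^*$, where $\tau_m^*$ depends only on $m$. In particular, $\tau_1^*=1$ and $\tau_2^*\approx3.51$. □

Let $e(x)=\mathbb E[R-x\mid R>x]$ be the mean excess of $R$.

**Theorem 2 (Secret thresholds).** Let $H\ne0$ and $\alpha>0$. Apply Case A to $w_{ik}=|h_{ik}|/I$, over the nonzero rows of $H$. Then

$$
\frac1\Lambda\ \le\ T_{\rm sec}\ \le\ \frac1\Lambda\Big(1+\frac{2e(\psi(0))}{\sqrt\alpha}\Big)\ \le\ \frac1\Lambda\Big(1+2\sqrt{\frac m\alpha}\Big).
$$

The lower bound is achieved by raising an alarm when $|\xi[k]|>\rho[k]$, where the $\rho[k]$ are i.i.d. with $\mathbb P(\rho[k]\ge x)=e^{-g(x)}$. □

#### 2) Discussion

With one or two sensors, public switching is useless at every practical false alarm rate, whatever the curvature of the static curve. Secret switching can give a large gain.

**Example 1.** Let $H$ have one row, with $N$ blocks of equal norm. Then $\psi\equiv\sqrt\alpha$, and Theorem 2 reads

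$$
N\tau\,\frac{\sqrt\alpha}{e(\sqrt\alpha)}\le T_{\rm sec}\le N\tau\Big(\frac{\sqrt\alpha}{e(\sqrt\alpha)}+2\Big).
$$

Take $m=1$, $\alpha=9$ and $N=10$. At equal impact,

$$
T_{\rm pub}=\tau\approx370,\qquad T_{\rm hold}\le4700,\qquad 39000\le T_{\rm sec}\le47000,
$$

where the bound on $T_{\rm hold}$ is the case $N=1$. A static threshold with mean time $39000$ permits about $40\%$ more impact.

Now let the required mean time $T$ tend to infinity with $N\sim T^p$, where $0<p<1$ and $m$ is fixed. Since $\log\tau\sim\alpha/2$, the ratio of the optimal secret impact to the static impact tends to $\sqrt{1-p}$. ◁

**Remark 1.** The guarantee is in expectation: the proof shows that an attack of size $xI$ escapes with probability at most $e^{1-x}$. Only the current and future thresholds must be secret. Indeed, if the adversary adapts to past thresholds, the process $1\{\text{no alarm up to }k\}\exp\sum_{j\le k}g(|a[j]|)$ still has mean one, so the impact bound is unchanged. ◁

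### B. CUSUM and general convex detectors

#### 1) Main results

Let $d(t)=\inf_j(t+b_j)/|f_j|$, the radius of the largest centered ball in $\{\varphi\le t\}$. Call row $i$ *active* if $J_i(\mathbf 1)=J(\mathbf 1)$.

**Assumption 1.**

1. Without attack, $\sup_j|\langle f_j,(\xi[0],\xi[-1],\dots)\rangle|/(1+b_j)<\infty$ almost surely. Moreover, $d$ is differentiable at $1$ and $d'(1)>0$.
2. $0<J(\mathbf 1)<\infty$.
3. Each active $J_i$ is differentiable at $\mathbf 1$, with nonzero gradient. ◁

The last item says that the Lagrange multipliers of the stealth constraints are unique and not all zero. Ties between rows are allowed. Apply Case B to $w_i=\nabla J_i(\mathbf 1)/J(\mathbf 1)$, over the active rows, and set

$$
\gamma=\max_i\sum_kw_{ik},\qquad \theta_s=s^2d(1)d'(1),\qquad \kappa_s=\frac{\theta_s}\gamma,\qquad N_{\rm eff}=\frac\gamma\Lambda .
$$

**Theorem 3 (Sharp gains).** Fix $H$ and $\varphi$ satisfying Assumption 1. As $s\to\infty$,

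$$
\boxed{\ T_{\rm pub}\sim\tau_s,\qquad T_{\rm hold}\sim\kappa_s\tau_s,\qquad T_{\rm sec}\sim N_{\rm eff}\,\kappa_s\tau_s,\ }
$$

where $\kappa_s\sim\frac{2d'(1)}{\gamma d(1)}\log\tau_s$ and $1\le N_{\rm eff}\le N$. For every sufficiently small fixed $\eta>0$, the asymptotic value of $T_{\rm sec}$ is attained by i.i.d. thresholds with

$$
\mathbb P(\beta[k]\ge t)=\begin{cases}\exp\{-g(\theta_s(t-1))/\theta_s\},&0\le t\le1+\eta,\\0,&t>1+\eta.\end{cases} \tag{4}
$$

If exactly one row is active, with sorted weights $w_{(1)}\ge\dots\ge w_{(N)}$, then, with $0\log0=0$,

$$
\log N_{\rm eff}=\sum_{j=1}^N\frac{w_{(j)}}\gamma\big(j\log j-(j-1)\log(j-1)\big).\qquad\square \tag{5}
$$

The $\chi^2$ detector satisfies Assumption 1 for every $H\neq0$, with $d(t)=t$, $\gamma=1$ and $\kappa_s=\alpha$. For CUSUM we also treat the usual implementation, in which all statistics restart from zero after an alarm. The false alarm rate is then the lower limit of the expected number of alarms per step, and $\tau_s$ is the average run length.

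**Proposition 1 (CUSUM).** Let $\delta>0$ satisfy $\delta^2\ell(\ell+1)\ne1$ for all integers $\ell\geq1$. Then (1) satisfies Assumption 1 for every $H\ne0$, with $\theta_s=\alpha^2(\delta+1/\ell_*)$, where the integer $\ell_*$ minimizes $(1+\delta\ell)/\sqrt\ell$. Theorem 3 holds both with and without restarts. □

The differentiability of $J_i$ cannot be dropped from Theorem 3.

**Proposition 2.** Suppose that items 1 and 2 of Assumption 1 hold, that exactly one row $i$ is active, and that $J_i$ is not differentiable at $\mathbf 1$. Then $\liminf_{s\to\infty}T_{\rm pub}/\tau_s>1$. □

#### 2) Discussion

Raising the static threshold by $y/\theta_s$ increases $\log\tau$ by about $y$ and the logarithm of the impact by about $y/\kappa_s$. Thus $\kappa_s$ is the inverse slope of the static curve on logarithmic axes. The value of secrecy is set by this slope rather than by curvature.

The second factor is the value of switching *during* the attack. It equals $j$ when a single active row has $j$ equal nonzero weights. For the plant of [1, Example III.1] with $N=10$ and a $\chi^2$ detector, the first state is active. Its gains $|h_{1k}|$ are approximately proportional to

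$$
(4.1,\ 6.3,\ 9.7,\ 14.7,\ 21.4,\ 29.6,\ 37.2,\ 37.7,\ 20.3,\ 0),
$$

and (5) gives $N_{\rm eff}\approx5.4$.

Since the law (4) is bounded by $1+\eta$, it also gives a deterministic guarantee: no undetected attack exceeds $1+\eta$ times the static impact.

### C. Arbitrary detectors

#### 1) Main results

Now let the alarm at time $k$ be any measurable function of $k$, the residuals up to time $k$, and a secret seed independent of $\xi$. The false alarm rate is again the lower limit of the expected number of alarms per step. The impact is the supremum of $\|H\mathbf a\|_\infty\mathbb P(\text{no alarm during the attack})$ over $\mathbf a$ and over starting times, with nominal residuals before the attack. Let $T_{\rm all}(I)$ be the supremum of the reciprocal rate over detectors with impact at most $I$.

**Theorem 4.** Fix $H\ne0$, and suppose that exactly one row attains $\sigma=\max_i|h_i|$. As $I\to\infty$,

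$$
T_{\rm all}(I)\sim\sqrt{\pi/2}\,(I/\sigma)^3\,e^{I^2/(2\sigma^2)} .
$$

This is attained by raising an alarm with probability $(1-I/D[k])_+$, where $D[k]=\|H(\xi[k-N+1],\dots,\xi[k])\|_\infty$. □

#### 2) Discussion

This detector is a dynamic counterpart of the randomized reward thresholds of [7]. For a fixed plant, the best tuning of the $\chi^2$ detector has $\log T_{\rm sec}\sim I^2/(2J(\mathbf 1)^2)$, and $J(\mathbf 1)\ge\sigma$. Randomized tuning thus improves the prefactor, while a better exponent requires a different statistic.

## IV. Conclusions

For regular convex detectors, public randomization brings no asymptotic gain. Secrecy multiplies the mean time between false alarms by $\kappa_s$, and switching during the attack multiplies it further by $N_{\rm eff}$. Independent thresholds achieve both factors. Our results do not cover CUSUM with a bias that stays fixed as the threshold grows. Exceedances cluster in that regime, and its sharp constants remain open.

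## Appendix

### A.1 Properties of the construction

Part (a) of the following lemma certifies the defense. Part (b) supplies the attacks used in the converses.

**Lemma A.1.** In Cases A and B, the maximum in (2) is attained and $\psi$ is finite on $[0,\bar w)$. Moreover:

(a) $\sum_kg(x_k)\ge\langle w_i,x\rangle-\zeta$ for all $i$ and all $x\in\mathbb R^N$.

(b) Sort the pairs $(i,k)$ with $\mu_i>0$ by decreasing $w_{ik}$. Assign to them consecutive intervals $(v_{ik},v_{ik}+\mu_i)$, which tile $(0,\bar v)$ with $\bar v=N\sum_i\mu_i$. If $\mu_i>0$, $u\in(0,1)$ and $x_k=q(v_{ik}+\mu_iu)$, then

$$
g(x_k)=\int_0^{w_{ik}}(x_k-\psi(c))_+\,dc,\qquad \sum_kg(x_k)=\langle w_i,x\rangle-\zeta .
$$

(c) $\Lambda=\int_0^\infty g(q(v))\,dv=\int_0^{\bar v}g(q(v))\,dv>0$.

*Proof.* In both cases $q$ is continuous and $q(0+)=\infty$. The function $G(v)=\int_0^vq$ is continuous, concave and bounded above. The objective tends to $-\infty$ as $|\mu|\to\infty$: in Case A because $\zeta=1$, and in Case B because $G(v)\to-\infty$ and every $w_i$ is nonzero. Hence a maximizer exists. Write $M=M_\mu$.

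Suppose $M(c)=0$ for some $c<\bar w$. Then $M=0$ on $[c,\bar w)$, and the right derivative of the objective in the variable of a row containing $\bar w$ is $+\infty$. This contradicts optimality, so $\psi$ is finite. The optimality conditions are

$$
\int_0^{\bar w}n_i(c)\psi(c)\,dc\le\zeta,\qquad\text{with equality if }\mu_i>0. \tag{6}
$$

For any $x$,

$$
\sum_kg(x_k)\ge\sum_k\int_0^{w_{ik}}(x_k-\psi(c))\,dc=\langle w_i,x\rangle-\int_0^{\bar w}n_i\psi\,dc. \tag{7}
$$

With (6), this proves (a).

In (b), the intervals of the pairs with $w_{ik}>c$ tile $(0,M(c))$. Thus $x_k\ge\psi(c)$ for $c<w_{ik}$, and $x_k\le\psi(c)$ for $c\ge w_{ik}$. This gives the formula for $g(x_k)$ and equality in (7). Equality in (6) completes (b).

Finally, $\int_0^\infty(q(v)-\psi(c))_+dv=G(M(c))-M(c)\psi(c)>0$. Integrating over $c$ and using (6) gives $\Lambda$. The integrand vanishes for $v\ge M(0)$, and $M(0)\le\bar v$. This proves (c). ∎

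We will also use the following observation. If $\mathbb I_{\rm sec}\le sJ(\mathbf 1)$ and $J_i(t)>0$, the union bound gives

$$
\sum_k\mathbb P(\beta[0]<t_k)\ \ge\ 1-\mathbb P(\boldsymbol\beta\ge t)\ \ge\ \Big(1-\frac{J(\mathbf 1)}{J_i(t)}\Big)_+ . \tag{8}
$$

### A.2 Proof of Theorem 1

Put $\rho[k]=s\beta[k]$ and $\Delta(x)=F(x)-xF'(x)$. The density $F'(x)$ is proportional to $x^{m-1}e^{-x^2/2}$. Hence $F$ is convex on $[0,\sqrt{m-1}]$ and concave afterwards. We have $\Delta(0)=0$, $\Delta'=-xF''$ and $\Delta(\infty)=1$. So for $x>0$, the condition $\Delta(x)\ge0$ is equivalent to $x\ge x_m^*$ for some $x_m^*\ge\sqrt{m-1}$, and $x_1^*=0$. Set $\tau_m^*=1/(1-F(x_m^*))$. For $m=2$, this is the root greater than $1$ of $\tau=1+2\log\tau$.

Suppose $\Delta(s)\ge0$. The tangent to $F$ at $s$ lies above $F$ at $0$ and on the concave part, hence everywhere. For an active row $i$, the impact constraint gives

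$$
J(\mathbf 1)\,\mathbb E\rho[0]=s\,\mathbb EJ_i(\boldsymbol\beta)\le sJ(\mathbf 1).
$$

Therefore $1-\lambda=\mathbb EF(\rho[0])\le F(s)+F'(s)(\mathbb E\rho[0]-s)\le F(s)$, and $T_{\rm pub}=\tau$.

Suppose $\Delta(s)<0$. Then $F(x)/x>F(s)/s$ for some $x>s$. Hold $\rho=x$ with probability $s/x$, and $\rho=0$ otherwise. The impact equals the static impact, and $1-\lambda=sF(x)/x>F(s)$. ∎

### A.3 Proof of Theorem 2

*Achievability.* Since $\psi\ge0$, we have $g(0)=0$, so the threshold law is well defined. Let $x_k=|a[k]|$ and $S=\sum_kg(x_k)$. The attack escapes with probability $e^{-S}$. By Lemma A.1(a),

$$
\|H\mathbf a\|_\infty\le I\max_i\langle w_i,x\rangle\le I(1+S)\le Ie^S .
$$

Thus the impact is at most $I$. By Lemma A.1(c), $\lambda=\mathbb E(1-e^{-g(R)})\le\mathbb Eg(R)=\Lambda$.

*Converse.* Take any tuning with impact at most $I$, and put $p(x)=\mathbb P(s\beta[0]<x)$. Then $p(0)=0$ and $\lambda=\mathbb Ep(R)$.

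Regard the $x_k$ of Lemma A.1(b) as functions of $(i,u)$, and put $Y=\langle w_i,x\rangle-1=\sum_kg(x_k)\ge0$. For a function $W$ of $(i,u)$, write $\mathcal M[W]=\sum_{i:\mu_i>0}\mu_i\int_0^1W\,du$. For every $f\ge0$ with $f(0)=0$, the tiling gives

$$
\mathcal M\Big[\sum_kf(x_k)\Big]=\int_0^{\bar v}f(q(v))\,dv\le\mathbb Ef(R). \tag{9}
$$

By Lemma A.1(c), $\mathcal M[Y]=\Lambda$. Apply (8) at $t=x/s$, where $J_i(t)/J(\mathbf 1)=1+Y$. With (9) and the Cauchy–Schwarz inequality, this yields

$$
\lambda\ge\mathcal M\Big[\frac Y{1+Y}\Big]\ge\frac{\Lambda^2}{\Lambda+\mathcal M[Y^2]}. \tag{10}
$$

It remains to bound $\mathcal M[Y^2]$. Since $\sum_kw_{ik}\le\alpha^{-1/2}$, Lemma A.1(b) and Cauchy–Schwarz give

$$
Y^2\le\frac1{\sqrt\alpha}\sum_k\int_0^{\bar w}(x_k-\psi(c))_+^2\,dc .
$$

The density of $R$ is log-concave, so $e$ is nonincreasing and $e(x)\le\mathbb ER\le\sqrt m$. Consequently, for $x\ge\psi(0)$,

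$$
\mathbb E(R-x)_+^2=2\int_x^\infty e(y)\,\mathbb P(R>y)\,dy\le2e(\psi(0))\,\mathbb E(R-x)_+ .
$$

Since $\psi(c)\ge\psi(0)$, (9) gives $\mathcal M[Y^2]\le2e(\psi(0))\Lambda/\sqrt\alpha$. Substituting in (10) completes the proof. ∎

### A.4 Proof of Theorem 3

We use two published facts.

- **Ehrhard's inequality [11].** Let $\mathsf G$ be a finite-dimensional standard Gaussian measure and $\Phi=1-\bar\Phi$. For nonempty closed convex sets $U,V$ and $p\in[0,1]$,
$$\Phi^{-1}(\mathsf G(pU+(1-p)V))\ge p\,\Phi^{-1}(\mathsf G(U))+(1-p)\,\Phi^{-1}(\mathsf G(V)).$$
- **Tail of a Gaussian supremum [12].** If $(X_j)$ is an almost surely bounded, centered, nonzero Gaussian sequence, then $\sigma_*^2=\sup_j\mathbb EX_j^2$ is finite, and $s^{-2}\log\mathbb P(\sup_j|X_j|>s)\to-1/(2\sigma_*^2)$.

Write $\theta=\theta_s$, $\tau=\tau_s$ and $r_s(y)=\tau Q_s(1+y/\theta)$. The next lemma is a standard type of consequence of these facts.

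**Lemma A.2.** Under item 1 of Assumption 1, $\log\tau\sim s^2d(1)^2/2$, and $r_s(y)\to e^{-y}$ locally uniformly. For each $\eta\in(0,1/2]$ there is $c_0>0$ such that, for large $s$,

$$
r_s(y)\le e^{-c_0y}\quad\text{and}\quad r_s(-y)\ge e^{c_0y}\qquad(0\le y\le\eta\theta). \tag{11}
$$

*Proof.* For $t>0$, we have $Q_s(t)=\mathbb P(\sup_j|\langle f_j,\xi\rangle|/(t+b_j)>s)$. The second fact gives $d(t)>0$ and $s^{-2}\log Q_s(t)\to-d(t)^2/2$. Hence $\Psi_s=\bar\Phi^{-1}(Q_s)$ satisfies $\Psi_s(t)/s\to d(t)$.

The function $\Psi_s$ is concave. For finitely many $j$, this is Ehrhard's inequality applied to the sets $\{|\langle f_j,\cdot\rangle|\le s(t+b_j)\text{ for all }j\}$. The general case is a decreasing limit.

Fix $y\ne0$ and a small $\varepsilon>0$. For large $s$, the slope of $\Psi_s/s$ between $1$ and $1+y/\theta$ lies between its slopes on $[1,1+\varepsilon]$ and $[1-\varepsilon,1]$. Letting $s\to\infty$ and then $\varepsilon\to0$ shows that it tends to $d'(1)$. Thus

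$$
\Psi_s(1)\sim sd(1),\qquad \Psi_s(1+y/\theta)-\Psi_s(1)\sim\frac y{sd(1)} .
$$

Since $\bar\Phi(x)\sim e^{-x^2/2}/(x\sqrt{2\pi})$, we obtain $r_s(y)\to e^{-y}$. Monotonicity makes the convergence locally uniform.

Since $d(1/2)>0$ and $d(1+\eta)>d(1)$, there is $c_1>0$ such that, for large $s$, both $\Psi_s(1/2)$ and the slope of $\Psi_s$ on $[1,1+\eta]$ are at least $c_1s$. By concavity, so are its slopes on $[1-y/\theta,1]$ and $[1,1+y/\theta]$ for $0<y\le\eta\theta$. Now (11) follows from $\bar\Phi(x+u)\le e^{-xu}\bar\Phi(x)$, valid for $x,u\ge0$. ∎

This gives the stated asymptotics of $\kappa_s$. By continuity of the concave functions $J_i$ at $\mathbf 1$, we may fix $\eta\in(0,1/2]$ so small that $J_i((1+\eta)\mathbf 1)\le J(\mathbf 1)$ for every inactive row. For use in Proposition 1, we prove the converses for the smaller quantity

$$
\lambda^\eta=\mathbb E\,Q_s(\max(\beta[0],1-\eta))\le\lambda .
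$$

**Step 1: Secret thresholds, achievability.** For large $s$ we have $g(-\theta)=0$, so (4) defines a law. Let $t\in[0,1+\eta]^N$ and $y=\theta(t-\mathbf 1)$. For an active row, concavity and Lemma A.1(a) give

$$
\frac{J_i(t)}{J(\mathbf 1)}\le1+\frac{\langle w_i,y\rangle}\theta\le\exp\Big(\frac1\theta\sum_kg(y_k)\Big)=\frac1{\mathbb P(\boldsymbol\beta\ge t)} .
$$

For an inactive row, $J_i(t)\le J(\mathbf 1)$. For all other $t$, $\mathbb P(\boldsymbol\beta\ge t)=0$. So the impact constraint holds.

For $t\le1+\eta$ we have $\mathbb P(\beta[0]<t)\le g(\theta(t-1))/\theta$. Therefore

$$
\theta\tau\lambda\le\int_0^{\bar w}\!\!\int_{\psi(c)}^{\eta\theta}r_s(y)\,dy\,dc+\theta\,r_s(\eta\theta).
$$

By Lemma A.2 and dominated convergence, the right side tends to $\int_0^{\bar w}e^{-\psi(c)}dc$. This equals $\Lambda$ by Lemma A.1(c), because $\int_0^\infty(-\log v-\psi)_+dv=e^{-\psi}$.

**Step 2: Secret thresholds, converse.** For each $s$, take any tuning that meets the impact constraint, and put $p(t)=\mathbb P(\beta[0]<t)$. Let $q_s(u)=\inf\{t\ge0:Q_s(t)\le u\}$. If $U$ is uniform on $(0,1)$, then $q_s(U)$ has the law of $Z_s[0]$. By Lemma A.2,

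$$
\theta\,(q_s(v/\tau)-1)\to-\log v\qquad\text{for each }v>0. \tag{12}
$$

Use the intervals of Lemma A.1(b), and set $t_k^{i,u}=q_s((v_{ik}+\mu_iu)/\tau)$. For large $s$ we have $q_s(\bar v/\tau)>1-\eta$. Since $\lambda^\eta=\mathbb E[p(Z_s[0]);Z_s[0]>1-\eta]$, inequality (8) gives

$$
\theta\tau\lambda^\eta\ge\theta\int_0^{\bar v}p(q_s(v/\tau))\,dv
\ge\sum_{i:\mu_i>0}\mu_i\int_0^1\theta\Big(1-\frac{J(\mathbf 1)}{J_i(t^{i,u})}\Big)_+du .
$$

Put $y_k=-\log(v_{ik}+\mu_iu)$. By (12) and differentiability, the integrand tends to $\langle w_i,y\rangle_+$. By Lemma A.1(b), this equals $\sum_kg(y_k)$. Fatou's lemma and Lemma A.1(c) now give $\liminf\theta\tau\lambda^\eta\ge\Lambda$. Together with Step 1,

$$
T_{\rm sec}\sim\theta\tau/\Lambda=N_{\rm eff}\kappa_s\tau .
$$

**Step 3: The constant, and held thresholds.** In Case B, $\int_0^Mq=M(1-\log M)\le1$, with equality at $M=1$. Hence $\Lambda\le\bar w\le\gamma$. Restrict (2) to a row $i$ with $\sum_kw_{ik}=\gamma$. The objective becomes

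$$
\gamma\mu_i(1-\log\mu_i)-\mu_i\int_0^{\bar w} n_i\log n_i\,dc .
$$

Its maximum is $\gamma\exp(-\gamma^{-1}\int n_i\log n_i\,dc)\ge\gamma/N$. This proves $1\le N_{\rm eff}\le N$. With one active row, summation by parts gives (5).

A held tuning has secret impact $s\sup_{t\ge0}J(t\mathbf 1)\mathbb P(\beta[0]\ge t)$. Steps 1 and 2 therefore apply with $N=1$ and with the concave functions $t\mapsto J_i(t\mathbf 1)$ in place of $J_i$. The value of $\gamma$ is unchanged, and the bounds just proved give $\Lambda=\gamma$. Hence $T_{\rm hold}\sim\kappa_s\tau$.

**Step 4: Public thresholds.** The static tuning gives $T_{\rm pub}\ge\tau$. For each $s$, take any tuning with $\mathbb EJ(\boldsymbol\beta)\le J(\mathbf 1)$. We show that $\liminf\tau\lambda^\eta\ge1$. It suffices to consider a subsequence on which $\tau\lambda^\eta\le1$.

Let $Y_k=\theta(\beta[k]-1)\ge-\theta$. For $0\le y\le\eta\theta$, we have $\mathbb P(Y_0\le-y)\,r_s(-y)\le\tau\lambda^\eta\le1$. With (11) and $Y_0\geq-\theta$, this gives

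$$
\mathbb P(Y_0\le-y)\le e^{-c_0\eta y}\qquad\text{for all }y\ge0. \tag{13}
$$

Fix $y_0>0$ and an active row $i$. Put $Y'_k=\min(Y_k,y_0)$ and

$$
\Delta_s=\theta\Big(\frac{J_i(\mathbf 1+Y'/\theta)}{J(\mathbf 1)}-1\Big)-\langle w_i,Y'\rangle .
$$

By (13), $\|Y'\|_\infty$ is uniformly integrable in $s$. Differentiability then gives $\Delta_s\to0$ in probability. Since $J_i$ is concave, nondecreasing and nonnegative, $|J_i(t)/J(\mathbf 1)-1|\le\|t-\mathbf 1\|_\infty$. Thus $|\Delta_s|\le(1+\gamma)\|Y'\|_\infty$, and $\mathbb E\Delta_s\to0$.

The impact constraint implies $\mathbb EJ_i(\mathbf 1+Y'/\theta)\le J(\mathbf 1)$. By stationarity and $\sum_kw_{ik}>0$, it follows that $\limsup\mathbb EY_0'\le0$. For $Y''=\max(Y_0',-y_0)$, (13) then gives

$$
\limsup\mathbb EY''\le\varepsilon(y_0):=\frac{e^{-c_0\eta y_0}}{c_0\eta}.
$$

For large $s$, $\tau\lambda^\eta\ge\mathbb E\,r_s(Y'')-r_s(y_0)$. Lemma A.2 and Jensen's inequality yield $\liminf\tau\lambda^\eta\ge e^{-\varepsilon(y_0)}-e^{-y_0}$. Letting $y_0\to\infty$ completes the proof. ∎

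### A.5 Proof of Proposition 1

We first record a counting lemma.

**Lemma A.3.** Suppose that each event $\mathcal A_k$ implies an alarm at one of the times $k-\ell+1,\dots,k$. Then the alarm rate is at least

$$
\liminf_{k\to\infty}\Big(\mathbb P(\mathcal A_k)-\sum_{0<j<\ell}\mathbb P(\mathcal A_k\cap\mathcal A_{k-j})\Big).
$$

Moreover, jointly Gaussian standard variables $X,X'$ with $|\mathbb EXX'|\le\varrho<1$ satisfy, for $x>0$,

$$
\mathbb P(|X|>x,\ |X'|>x)\le4\bar\Phi\big(x\sqrt{2/(1+\varrho)}\big). \tag{14}
$$

*Proof.* Consider the times $k$ at which $\mathcal A_k$ occurs but none of the preceding $\ell-1$ events does. Their windows are disjoint, and each contains an alarm. This gives the first claim. For (14), one of the four variables $\pm X\pm X'$ must exceed $2x$, and each has variance at most $2(1+\varrho)$. ∎

**Step 1: The nominal tail.** Here $d(t)=\min_\ell(t+\delta\ell)/\sqrt\ell$. The sequence $(1+\delta\ell)^2/\ell$ is strictly convex, and it takes equal values at $\ell$ and $\ell+1$ only if $\delta^2\ell(\ell+1)=1$. Hence $\ell_*$ is unique and remains the minimizer for $t$ near $1$. This gives $d'(1)=\ell_*^{-1/2}$ and the formula for $\theta_s$. The supremum in item 1 is finite by the strong law of large numbers.

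**Step 2: Each $J_i$ is affine near $\mathbf 1$.** The constraints separate over sensors. It suffices to maximize $\sum_kh_ka_k$ for a scalar sequence $h$, subject to

$$
\Big|\sum_{l<j\le k}a_j\Big|\le t_k+\delta(k-l),\qquad-1\le l<k\le N-1. \tag{15}
$$

Set $h_{-1}=h_N=0$. For $c>0$ and $\epsilon=\pm1$, split $\{j:\epsilon h_j>c\}$ into maximal intervals $(l,k]$, called *level intervals*. Then

$$
\sum_kh_ka_k=\int_0^\infty\sum_{\epsilon,(l,k]}\epsilon\sum_{l<j\le k}a_j\,dc\le\int_0^\infty\sum_{\epsilon,(l,k]}\big(t_k+\delta(k-l)\big)\,dc. \tag{16}
$$

The right side is finite and affine in $t$. If $h\ne0$, it is positive and has nonzero gradient. We show that it is attained for all $t$ near $\mathbf 1$.

Take $a_k=\delta\operatorname{sgn}h_k+\pi_k-\pi_{k-1}$, with numbers $\pi_k$ attached to the nodes $k=-1,\dots,N-1$. At $t=\mathbf 1$, choose $\pi_k^0=\frac12\operatorname{sgn}(h_k-h_{k+1})$. Then (15) holds. It is tight exactly when $h$ has a constant sign $\epsilon\neq0$ on $(l,k]$, $\pi_l^0=-\epsilon/2$ and $\pi_k^0=\epsilon/2$. Every level interval has this property.

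For general $t$, start from $\pi=\pi^0$ and process the maximal runs $(l_0,k_0]$ of constant nonzero sign $\epsilon$ from left to right. Note that $\pi_{l_0}^0=-\epsilon/2$. Keep the current value of $\pi_{l_0}$, and for $l_0<k\le k_0$ set

$$
\pi_k=\pi_{l_0}\ \text{ if }\pi_k^0=-\epsilon/2,\qquad \pi_k=\pi_{l_0}+\epsilon t_k\ \text{ if }\pi_k^0=\epsilon/2 .
$$

Leave the other nodes unchanged. The result is continuous in $t$ and equals $\pi^0$ at $t=\mathbf 1$. Every constraint that was tight remains tight, with the same sign. The finitely many others remain slack for $t$ near $\mathbf 1$. Thus equality holds in (16), which proves items 2 and 3.

**Step 3: Restarts.** Let $\lambda^{\rm re}$ be the false alarm rate with restarts. Restarting can only decrease the CUSUM statistics, so $\lambda^{\rm re}\le\lambda$. For a lower bound, put

$$
W_\ell[k]=\frac1s\Big\|\sum_{j=0}^{\ell-1}\xi[k-j]\Big\|_\infty-\delta\ell,\qquad \mathcal A_k=\{W_{\ell_*}[k]>\max(\beta[k],1-\eta)\}.
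$$

If $\mathcal A_k$ occurs and there is no alarm at the times $k-\ell_*+1,\dots,k-1$, then there is one at time $k$. Lemma A.3 therefore gives

$$
\lambda^{\rm re}\ge\lambda^\eta-\mathbb P\Big(\sup_{\ell\ne\ell_*}W_\ell[0]>1-\eta\Big)-\sum_{0<j<\ell_*}\mathbb P\big(W_{\ell_*}[0]>1-\eta,\ W_{\ell_*}[j]>1-\eta\big).
$$

For small enough $\eta$, each error term is $O(e^{-s^2\tilde d^2/2})$ for some $\tilde d>d(1)$. For the first, this follows from the tail of a Gaussian supremum and the uniqueness of $\ell_*$. For the others, it follows from (14), because distinct window sums have correlation between $0$ and $1-1/\ell_*$. By Lemma A.2,

$$
\lambda^\eta-o\big(1/(\theta\tau)\big)\le\lambda^{\rm re}\le\lambda ,
$$

uniformly over tunings. In particular, the static average run length is asymptotic to $\tau$. Restarts do not change the impact, since a successful attack raises no alarm. The converses in A.4 were proved for $\lambda^\eta$, so all three conclusions carry over. ∎

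### A.6 Proof of Proposition 2

The concave function $J_i/J(\mathbf 1)$ has two distinct supergradients $w,w'$ at $\mathbf 1$. Each has coordinate sum at most $1$, because $J_i(0)\ge0$. Let $\epsilon_k$ be i.i.d. uniform signs, and put $c=\frac12\mathbb E|\langle w-w',\epsilon\rangle|>0$. For fixed $x>0$, take $Y_k=x(\epsilon_k+c)$ and $\beta[k]=1+Y_k/\theta$.

For large $s$, only row $i$ attains the maximum in $J(\boldsymbol\beta)$. Hence

$$
\frac{\mathbb EJ(\boldsymbol\beta)}{J(\mathbf 1)}\le1+\frac1\theta\,\mathbb E\min(\langle w,Y\rangle,\langle w',Y\rangle)\le1+\frac{-xc+xc}\theta=1 .
$$

By Lemma A.2, $\tau\lambda\to e^{-xc}\cosh x$. This is less than $1$ for small $x$. ∎

### A.7 Proof of Theorem 4

For a standard normal variable $X$, as $u\to\infty$,

$$
\Theta(u):=\mathbb E(1-u/|X|)_+=\int_u^\infty\frac{2u\,\bar\Phi(x)}{x^2}\,dx\sim\sqrt{2/\pi}\,u^{-3}e^{-u^2/2}.
$$

Put $u=I/\sigma$. At the last step of an attack, $D[k]=\|H\mathbf a\|_\infty$, so the stated detector has impact at most $I$. Its false alarm rate is at most $\sum_{i:h_i\neq0}\Theta(I/|h_i|)\sim\Theta(u)$.

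Conversely, take any detector with impact at most $I$. Let $|h_i|=\sigma$ and $X_k=h_i^T(\xi[k-N+1],\dots,\xi[k])/\sigma$. Let $\mathcal A_k$ be the event that $|X_k|>u$ and an alarm occurs in the window $k-N+1,\dots,k$.

The residuals in this window are independent of the earlier residuals and of the seed. Given that they equal $\mathbf a$, the probability of no alarm in the window is therefore the escape probability of the attack $\mathbf a$. That probability is at most $I/\|H\mathbf a\|_\infty\le u/|X_k|$. Hence $\mathbb P(\mathcal A_k)\ge\Theta(u)$.

A nonzero finitely supported sequence is not proportional to a nontrivial shift of itself. Thus $|\mathbb EX_kX_{k-j}|<1$ for $0<j<N$, and (14) gives $\mathbb P(\mathcal A_k\cap\mathcal A_{k-j})=o(\Theta(u))$, uniformly in $k$ and in the detector. By Lemma A.3, the false alarm rate is at least $(1-o(1))\Theta(u)$. ∎
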